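# Approximating Issue Selection up to a Dead Heat

Claude

*Autonomous unpublished manuscript*

**Abstract.** In election control through issue selection, an adversary decides which issues voters take into account, hoping to gain votes for a favored candidate. With real-valued positions, the best attainable vote share OPT is known to be NP-hard to approximate within any constant factor, even for two candidates. We show that this hardness is fragile below one half of the vote. For every fixed $\varepsilon>0$ we give a deterministic polynomial-time algorithm that, in every two-candidate election, obtains a share of at least $\min\{\mathrm{OPT},1/2\}-\varepsilon$, once all voters swing towards the favored candidate by $\varepsilon$ times their root-mean-square margin. Unless P = NP, neither the swing nor the cap of $1/2$ can be removed. If distances are Euclidean and voters are sampled from a log-concave distribution over polynomially many issues, the same share is reached with high probability without any swing. Unless NP = RP, the cap remains necessary even for Gaussian voters. The proof rests on a structure theorem: any set of issues whose margins nearly cancel contains a subset that is free of such cancellation and, after the swing, wins at least almost half of the vote.

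## 1 Introduction

Research on election control asks whether computational hardness can stop an adversary who would otherwise be able to change an election's outcome [5]. Lu, Zhang, Rabinovich, Obraztsova and Vorobeychik [15] posed this question for an adversary who decides what the election is about. Voters and candidates hold positions on many issues, the adversary selects some of these issues, and each voter supports the candidate who is nearest on the selection. For real-valued positions, Lu et al. proved that support is NP-hard to approximate within any constant factor, even with two candidates. Yet simple heuristics did well in their experiments, and they had no guarantee to explain this. How much protection does the hardness provide?

As an example, consider two equally large camps of voters. On taxes, the first camp favors our candidate by 10 points and the second favors her rival by 9. On trade, the camps exchange roles. A campaign about both issues wins every voter, because the large effects cancel and leave a small advantage. Among many issues, finding such a combination is as hard as Subset Sum. However, two effects that cancel point in opposite directions, so one of them alone already pleases about half of the voters.

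We prove that a version of this observation holds in every two-candidate election, however many issues take part in the cancellation and however different their sizes are. We also show that selections without much cancellation can be searched efficiently. Together these facts give our main result (Theorem 3). Let OPT be the largest vote share that any selection attains. For every fixed $\varepsilon>0$, one can find in polynomial time a selection with share at least

$$\min\{\mathrm{OPT},\,1/2\}-\varepsilon,$$

provided that every voter's margin is raised by $\varepsilon$ times the root-mean-square margin on that selection. Thus, whenever an unbounded adversary can win, an efficient one can come arbitrarily close to a dead heat in this sense. The result holds for every $l_p$ norm with fixed integral $p$, and also when issues have prices and the adversary has a budget.

The form of the guarantee is forced. Unless P = NP, the cap of $1/2$ cannot be raised, and the swing can neither be dropped nor be measured by the mean absolute margin (Theorem 1).

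A few voters with extreme margins can make the swing large for everyone else. For voters sampled from a log-concave distribution, with even $p$ and polynomially many issues, we show that with high probability no swing is needed (Theorem 4). This covers Gaussian electorates with any covariance. Unless NP = RP, a share of $1/2+\varepsilon$ remains out of reach in Gaussian electorates, even when unanimity is attainable (Theorem 5). Finally, we show that in a Euclidean log-concave population the best single issue achieves a $1/e$ fraction of the optimum, and we give two extensions to more candidates.

Our algorithm does not promise an outright victory. It is also impractical, since the degree of its running time is doubly exponential in a power of $1/\varepsilon$. Its purpose is to determine how much protection NP-hardness can offer.

### 1.1 Related Work

**Election control in the spatial model.** Besides their hardness results, Lu et al. [15] gave a $1/2$-approximation for two candidates and binary issues. A closely related binary problem was studied by Alon et al. [3]. Estornell et al. [11] let the adversary reweight issues, and found tractable cases with few voters, few discrete issues, or linear stochastic voting. That hardness can disappear for structured or typical electorates is a familiar theme for other kinds of control [12, 17]. Log-concave electorates are the setting of the mean voter theorem of Caplin and Nalebuff [6], and our $1/e$ bound uses the same convexity inequality as theirs.

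**Approximation with slack.** The closest algorithmic result is due to Cheng et al. [9]. Given a matrix with entries in $[-1,1]$, they find a mixture of columns that makes almost the optimal number of rows at least $-\varepsilon$. Castiglioni et al. [8] study the version that allows no loss in the number of rows. For a set $S$ of issues, this slack corresponds to $\varepsilon|S|$ times the largest entry. Our slack is never larger. It is smaller by a factor $\sqrt{|S|}$ for orthogonal $\pm1$ columns, and by an unbounded factor when issues cancel. With the larger slack there is no cap at $1/2$. We also have to output a set rather than a mixture.

Daskalakis et al. [10] maximize the probability that a weighted sum of independent bits exceeds a threshold. Like them, we separate heavy coordinates from light ones and use the Berry–Esseen theorem. Our voters' opinions may be arbitrarily dependent, so the independence has to come from a random choice of issues. We also use Maurey's sampling lemma [16], in the algorithmic manner of Barman [4], and pipage rounding [1]. The main new ingredients are Lemma 3 and Theorem 2.

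## 2 Issue Selection with a Swing

We use the model of [15]. There are $\ell$ issues, voters $v_1,\dots,v_n\in\mathbb R^\ell$, a target candidate $c_1\in\mathbb R^\ell$ and a rival $c_2\in\mathbb R^\ell$. An *agenda* is a nonempty set $S\subseteq[1:\ell]$. Voters compare the candidates by $l_p$ distance on the issues in $S$, for a fixed integer $p\ge1$. Define the *margins*

$$M_k(j)=|c_{2k}-v_{jk}|^p-|c_{1k}-v_{jk}|^p,\qquad M_S=\sum_{k\in S}M_k .$$

Voter $j$ prefers $c_1$ exactly when $M_S(j)>0$. Every real matrix of margins can occur: if $p=2$, $c_{1k}=1/4$ and $c_{2k}=-1/4$, then $M_k(j)=v_{jk}$.

We treat vectors in $\mathbb R^n$ as functions of a uniformly random voter. Thus $\Pr$ denotes a fraction of the voters, $\langle Y,Z\rangle=\mathbb E[YZ]$, and $\|Y\|=\sqrt{\mathbb E[Y^2]}$. We assume that no $M_k$ is the zero vector. Such an issue wins every voter under best-case tie-breaking, and can be deleted under worst-case tie-breaking.

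Each issue has a price $\pi_k\ge0$, and a set is *affordable* if its total price is within a given budget. We assume that some agenda is affordable. Zero prices give the original problem.

**Definition 1 (Max Support).** Find an affordable agenda $S$ that maximizes $\Pr[M_S\ge0]$. The maximum is denoted by OPT.

**Definition 2 (Support after a swing).** For $\varepsilon\ge0$, let

$$s_\varepsilon(S)=\Pr\big[M_S+\varepsilon\|M_S\|>0\big].$$

Ties favor $c_1$ in OPT and count against her in $s_\varepsilon$, so our guarantees hold for both tie-breaking rules.

**Definition 3 (Mass and coherence).** The *mass* of a set of issues is $a(S)=\sum_{k\in S}\|M_k\|$. The *coherence* of an agenda is $\kappa(S)=\|M_S\|/a(S)\in[0,1]$. An agenda is *$\eta$-minimal* if its coherence is at most $\eta$ and all its nonempty proper subsets have coherence greater than $\eta$.

Low coherence means that the issues largely cancel. Every agenda of coherence at most $\eta$ contains an $\eta$-minimal one.

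## 3 Arbitrary Real-Valued Issues

We first show what an efficient algorithm cannot do. We then treat coherent and incoherent agendas in turn, and combine the two cases.

### 3.1 Limits on Approximation

**Theorem 1.** *The following hold for two candidates, $p=2$ and zero prices.*

*(a) It is NP-hard to distinguish elections in which some agenda has $s_0(S)=1$ from elections in which every agenda has $s_{1/2}(S)\le1/2$.*

*(b) Unless P = NP, there is an $\varepsilon_0>0$ such that no polynomial-time algorithm finds, in every election with $\mathrm{OPT}\le1/2$, an agenda $T$ with*

$$\Pr\big[M_T+\tfrac1{10}\mathbb E|M_T|>0\big]\ge\mathrm{OPT}-\varepsilon_0.$$

*Proof.* (a) It is NP-hard to decide whether integers $\alpha_1,\dots,\alpha_\ell$ have a nonempty subset with sum zero. Create two voters, with margins $\pm\alpha_k+1/(4\ell)$ on issue $k$. A subset with sum zero wins both. If instead $h=|\sum_{k\in S}\alpha_k|\ge1$, then one voter has margin at most $-3h/4$, while $\|M_S\|\le5h/4$. This voter is not counted in $s_{1/2}(S)$.

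(b) We apply the reduction of [15] to a cubic graph on $n$ vertices. Voters and issues both correspond to vertices. Let $M_k(j)$ be $n-1$ if $j=k$, $-n$ if $j$ and $k$ are adjacent, and $-1$ otherwise. A vertex of $S$ with no neighbor in $S$ has margin $n-|S|\ge0$. Every other vertex has margin at most $-|S|/2$. Hence $n\cdot\mathrm{OPT}$ is the independence number, which lies in $[n/4,n/2]$.

Since $\mathbb E|M_T|\le5|T|$, the voters counted in the statement form an independent set. The algorithm would therefore approximate Maximum Independent Set on cubic graphs within $1-4\varepsilon_0$. This is NP-hard for small $\varepsilon_0$ [2]. ∎

### 3.2 Searching the Coherent Agendas

We construct a polynomial list that approximates every agenda up to a small fraction of its mass.

**Lemma 1 (Maurey [16]).** *If $y$ is a convex combination of vectors of norm at most $\mu$, then some average of $r$ of these vectors, with repetitions allowed, is within $\mu/\sqrt r$ of $y$.*

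*Proof.* Draw $r$ vectors independently, using the coefficients as probabilities. Their average has expected squared distance at most $\mu^2/r$ from $y$. ∎

For each issue, compute a weight $w_k$ with $\|M_k\|\le w_k\le2\|M_k\|$ by repeatedly halving $\max_j|M_k(j)|$. Write $w(S)=\sum_{k\in S}w_k$.

**Algorithm Shortlist$(r)$.** Enumerate all of the following:

- a number $\mu=tw_k$ with $t,k\in[1:\ell]$, which defines the *light* issues $\Lambda=\{k':w_{k'}\le\mu/r\}$;
- an affordable, possibly empty set $H$ of at most $r$ issues outside $\Lambda$;
- an average $z$ of $r$ vectors from $\{0\}\cup\{\mu M_k/w_k:k\in\Lambda\}$.

For each choice, let $P$ be the set of $x\in[0,1]^\Lambda$ whose price $\sum_k\pi_kx_k$ fits in the budget left by $H$. With all sums over $\Lambda$, put

$$f(x)=\Big\|\sum_kx_kM_k-z\Big\|^2+\frac{3\mu}r\sum_kw_kx_k,$$

$$F(x)=\Big\|\sum_kx_kM_k-z\Big\|^2+2\sum_k\|M_k\|^2x_k(1-x_k)+\frac\mu r\sum_kw_kx_k .$$

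Then perform three steps.

1. Find $x\in P$ that minimizes $f$ to within $\mu^2/r$.
2. While two coordinates of $x$ are fractional, take a line through $x$ on which only these two may vary and the price is constant. The line meets $[0,1]^\Lambda$ in a segment. Move to the endpoint with the smaller value of $F$.
3. Let $R=\{k:x_k=1\}$, and add $H\cup R$ to the list.

**Lemma 2.** *For fixed $r$, Shortlist runs in polynomial time and lists only affordable sets. For every affordable agenda $S$, it lists a set $T$ with*

$$\|M_T-M_S\|\le20\,a(S)/\sqrt r\qquad\text{and}\qquad w(T)\le24\,a(S).$$

*Proof.* There are $(\ell+1)^{O(r)}$ choices. In Step 1, $f$ is a convex quadratic, and the vectors $\sum_kx_kM_k$ range over a set of diameter at most $\ell\mu/r$. The Frank–Wolfe method therefore has error $O(\ell^2\mu^2/(r^2t))$ after $t$ iterations [13]. So $O(\ell^2)$ iterations suffice, and each solves a fractional knapsack problem. Each move in Step 2 makes another coordinate integral. Steps 2 and 3 never raise the price.

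Fix $S$. Let $w_k$ be the largest weight in $S$, and let $\mu$ be the least multiple of $w_k$ that is at least $w(S)$. Then $\mu\le2w(S)\le4a(S)$, and $H=S\setminus\Lambda$ has at most $r$ elements. By Lemma 1, some enumerated $z$ is within $\mu/\sqrt r$ of $M_{S\cap\Lambda}$. The indicator vector of $S\cap\Lambda$ lies in $P$ and has $f\le4\mu^2/r$. Since $\|M_k\|^2\le w_k\mu/r$ for light issues, Step 1 ends with

$$F(x)\le f(x)\le5\mu^2/r.$$

Along a line that changes $x_k$ and $x_{k'}$ at rates $d$ and $d'$, the quadratic coefficient of $F$ is

$$\|dM_k+d'M_{k'}\|^2-2d^2\|M_k\|^2-2d'^2\|M_{k'}\|^2\le0 .$$

Hence $F$ is concave on this line, and Step 2 does not increase it.

All three terms of $F$ are nonnegative, and Step 3 discards at most one fractional coordinate. It follows that $w(R)\le5\mu$ and $\|M_R-z\|\le\sqrt5\mu/\sqrt r+\mu/r$. For $T=H\cup R$ we obtain $\|M_T-M_S\|\le5\mu/\sqrt r$ and $w(T)\le6\mu$. ∎

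If $\kappa(S)$ is bounded below, this error can be made small compared with $\|M_S\|$. Otherwise it can swamp every voter's margin, and we need a different argument.

### 3.3 Grouping Issues into Comparable Blocks

Suppose that many issues of similar norm nearly cancel. A small random subset of them then gives each voter a nearly symmetric margin. This reasoning fails if the norms are spread over many scales, because the largest sampled issues may dominate the sum. We cannot rescale issues, so we group them into blocks of similar norm while preserving the cancellation.

A *$\theta$-balanced system* consists of $N\ge1$ disjoint sets $T_1,\dots,T_N$ and a number $b>0$ such that

$$b\le\|M_{T_i}\|\le2b\ \text{ for all }i,\qquad\Big\|\sum_iM_{T_i}\Big\|\le\theta Nb .$$

Call a set $U$ *$A$-monotone* if $\|M_T\|\le A\|M_W\|$ whenever $T\subseteq W\subseteq U$.

**Lemma 3.** *For all $A\ge1$ and $\theta\in(0,1)$ there is a $\gamma\in(0,1)$ such that every $A$-monotone agenda $U$ with $\kappa(U)\le\gamma$ contains a $\theta$-balanced system.*

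*Proof.* Set

$$J=\lceil8/\theta^2\rceil,\quad\lambda=\frac1{8J},\quad q=\Big\lceil\log_2\frac{3A}\lambda\Big\rceil,\quad\eta_i=\frac\theta{4Aq}\Big(\frac\lambda{6A}\Big)^i,\quad\gamma=\eta_J .$$

*Step 1: a chain of minimal sets.* We construct sets $U\supseteq U_J\supset\dots\supset U_0$, where $U_i$ is $\eta_i$-minimal. Let $U_J$ be any $\eta_J$-minimal subset of $U$.

Suppose that $U_i$ is given, with $i\ge1$, and write $a_i=a(U_i)$. By monotonicity,

$$\|M_T\|\le A\eta_ia_i\qquad\text{for all }T\subseteq U_i. \tag{1}$$

In particular, each issue of $U_i$ has norm at most $a_i/4$. Sort $U_i$ by increasing norm. Let $F_i$ be the shortest initial segment of mass at least $a_i/3$, and let $E_i=U_i\setminus F_i$. Then $a(E_i)\ge a_i/3$. Writing $f_i=M_{F_i}$, minimality gives

$$\|f_i\|>\eta_ia_i/3. \tag{2}$$

Let $D_i$ be the set of $k\in E_i$ with $\langle M_k,f_i\rangle>6A\eta_i\|M_k\|\|f_i\|$. Summing over $D_i$ and using (1), we get

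$$6A\eta_i\,a(D_i)\le\|M_{D_i}\|\le A\eta_ia_i.$$

So $E_i\setminus D_i$ has mass at least $a_i/6$. By (1), its coherence is at most $6A\eta_i=\lambda\eta_{i-1}$. Let $U_{i-1}$ be an $\eta_{i-1}$-minimal subset of $E_i\setminus D_i$.

Every proper subset $T$ of $U_{i-1}$ now satisfies

$$\langle M_T,f_i\rangle\le\lambda\eta_{i-1}a(T)\|f_i\|\le\lambda\|M_T\|\|f_i\|. \tag{3}$$

The first inequality holds because $T$ avoids $D_i$, and the second by minimality of $U_{i-1}$. The sets $F_1,\dots,F_J$ are disjoint from each other and from $U_0$.

Let $b$ be the smallest norm of an issue in $U_0$. Since $U_0\subseteq E_i$, all issues in each $F_i$ have norm at most $b$.

*Step 2: the case of few scales.* Suppose that $b>\lambda\|f_i\|$ for some $i$. By (1) and (2), all issues in $U_0$ have norm less than $3A\|f_i\|<2^qb$. Hence, for some $t$, the issues of $U_0$ with norm in $[t,2t)$ carry at least a $1/q$ fraction of its mass. If there are $N$ of them, then $a(U_0)\le2qNt$. By monotonicity, their sum has norm at most

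$$A\eta_0a(U_0)\le\theta Nt/2.$$

As singletons, they form a $\theta$-balanced system.

*Step 3: the case of many scales.* Now suppose that $b\le\lambda\|f_i\|$ for all $i$. Cut each $F_i$ into pieces by adding issues one at a time, closing a piece as soon as its sum has norm at least $b$. Each piece has norm in $[b,2b]$, and the remainder has norm less than $b$. The number $N_i$ of pieces satisfies $\|f_i\|\le2bN_i+b$. Since $b\le\|f_i\|/8$, we get $N_i\ge\|f_i\|/(4b)>0$.

We choose one piece $T_i$ of $F_i$ for $i=1,\dots,J$ in turn. Let $y=M_{T_1}+\dots+M_{T_{i-1}}$, so that $\|y\|\le2Jb$. The earlier pieces lie in $U_{i-1}\setminus U_0$, so (3) applies to their union. Summing over the pieces $Q$ of $F_i$ gives

$$\sum_Q\langle M_Q,y\rangle\le\langle f_i,y\rangle+b\|y\|\le2\lambda\|f_i\|\|y\|.$$

Some piece $T_i$ therefore has $\langle M_{T_i},y\rangle\le8\lambda b\|y\|\le2b^2$, and hence

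$$\|y+M_{T_i}\|^2\le\|y\|^2+8b^2.$$

After $J$ steps, the sum of the chosen pieces has norm at most $\sqrt{8J}\,b\le\theta Jb$. ∎

### 3.4 Cancellation Yields Half of the Vote

We can now prove the structure theorem. Its constant does not depend on the numbers of voters and issues, or on their positions.

**Theorem 2.** *For every $\varepsilon\in(0,1/2)$ there is a $\gamma(\varepsilon)>0$ such that every agenda $S$ with $\kappa(S)\le\gamma(\varepsilon)$ contains an agenda $T$ with*

$$\kappa(T)>\gamma(\varepsilon)\qquad\text{and}\qquad s_\varepsilon(T)\ge1/2-\varepsilon.$$

*Proof.* Set

$$A=\varepsilon^{-2},\qquad\delta=\frac\varepsilon{9A},\qquad K=\Big\lceil\frac{200}{\varepsilon\delta^3}\Big\rceil,\qquad\theta=\frac{\varepsilon\delta}{4^{2K+1}A},$$

and let $\gamma=\gamma(\varepsilon)$ be given by Lemma 3. Take a $\gamma$-minimal set $U\subseteq S$. It suffices to find a nonempty *proper* subset $T$ of $U$ with $s_\varepsilon(T)\ge1/2-\varepsilon$, because minimality then gives $\kappa(T)>\gamma$.

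**Case 1: $U$ is not $A$-monotone.** Take $T\subseteq W\subseteq U$ with $\|M_T\|>A\|M_W\|$, and let $T'=W\setminus T$. Both $T$ and $T'$ are nonempty, so both are proper subsets of $U$. A voter counted in neither $s_\varepsilon(T)$ nor $s_\varepsilon(T')$ has $M_W\le-\varepsilon\|M_T\|$. By Markov's inequality for $M_W^2$, such voters form a fraction at most $(\varepsilon A)^{-2}=\varepsilon^2$. Thus

$$s_\varepsilon(T)+s_\varepsilon(T')\ge1-\varepsilon^2,$$

and one of the two sets is as required.

**Case 2: $U$ is $A$-monotone.** By Lemma 3, $U$ contains a $\theta$-balanced system $T_1,\dots,T_N$. Rescale all margins so that $b=1$, and write $Y_i=M_{T_i}$. Monotonicity gives $1\le\|Y_1\|\le A\theta N$, so $N\ge4^{2K+1}$.

*Choosing a sample size.* Some voters may have very large values $|Y_i|$. We pick a sample size at which these values have little effect. For $L>0$, define a function of the voter by

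$$G_L=\frac1N\sum_i\min\big\{|Y_i|^3/L,\ L|Y_i|\big\}.$$

For any real $y$, summing two geometric series shows that $\min\{|y|^3/L,L|y|\}$ adds up to at most $4y^2$ over all powers of two $L$. Since $\|Y_i\|^2\le4$, the numbers $\mathbb E\,G_L$ add up to at most 16. Fix $L\in\{2^{K+1},\dots,2^{2K}\}$ with $\mathbb E\,G_L\le16/K$. Note that $N\ge4L^2$.

Let $\xi_1,\dots,\xi_N$ be independent Bernoulli variables with mean $\rho=L^2/N$. Put $I=\{i:\xi_i=1\}$ and $Z=\sum_{i\in I}Y_i$.

*A random voter under a random agenda.* For each voter, write $Z/L=Z_1+Z_2+Z_3$, where

$$Z_1=\frac\rho L\sum_iY_i,\qquad Z_2=\frac1L\sum_{i:|Y_i|>L}(\xi_i-\rho)Y_i,\qquad Z_3=\frac1L\sum_{i:|Y_i|\le L}(\xi_i-\rho)Y_i .$$

Let $\mathbf P$ denote probability over both the voter and $\xi$. The system is balanced, so $\|Z_1\|\le L\theta$. Therefore

$$\mathbf P[|Z_1|\ge\delta]\le L\theta/\delta\le\varepsilon/4.$$

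For a fixed voter, the expectation of $|Z_2|$ is at most $(2\rho/L)\sum_{i:|Y_i|>L}|Y_i|\le2G_L$. Therefore

$$\mathbf P[|Z_2|\ge\delta]\le2\,\mathbb E\,G_L/\delta.$$

For a fixed voter, $Z_3$ is a sum of independent centered variables. Their third absolute moments add up to some

$$\beta\le\frac\rho{L^3}\sum_{i:|Y_i|\le L}|Y_i|^3\le G_L.$$

Let $\sigma^2$ be the variance of $Z_3$ for this voter. If $\sigma\le\delta$, Cantelli's inequality bounds the probability of $Z_3\le-\delta$ by $\sigma^2/(\sigma^2+\delta^2)\le1/2$. If $\sigma>\delta$, we use the Berry–Esseen theorem, by which the distribution function of $Z_3/\sigma$ is within $\beta/\sigma^3$ of the standard normal one [18]. In both cases the probability is at most $1/2+G_L/\delta^3$.

Averaging over voters and adding the three bounds,

$$\mathbf P[Z\le-3\delta L]\le\frac12+\frac\varepsilon4+\frac{48}{K\delta^3}\le\frac12+\frac\varepsilon2 .$$

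*Fixing the agenda.* By Chebyshev's inequality, $L^2/2\le|I|\le3L^2/2$ except with probability at most $4/L^2\le\varepsilon/2$. Hence some fixed $I$ in this size range satisfies

$$\Pr[Z>-3\delta L]\ge1/2-\varepsilon. \tag{4}$$

Let $T=\bigcup_{i\in I}T_i$, so that $M_T=Z$. Since $0<|I|<N$, this is a nonempty proper subset of $U$.

It remains to compare $3\delta L$ with the swing. With random signs, $\|\sum_{i\in I}\pm Y_i\|^2$ has expectation at least $|I|$. So for some choice of signs, one of the two sign classes has a sum of norm at least $\sqrt{|I|}/2\ge L/3$. Monotonicity gives $\|M_T\|\ge L/(3A)$, that is, $\varepsilon\|M_T\|\ge3\delta L$. Now (4) yields $s_\varepsilon(T)\ge1/2-\varepsilon$. ∎

### 3.5 The Approximation Scheme

Theorem 2 lets the adversary ignore incoherent agendas altogether.

**Algorithm Dead Heat$(\varepsilon)$.** Let $\delta=\varepsilon/4$, $\gamma=\gamma(\delta)$ and $r=\lceil400/(\gamma^2\delta^4)\rceil$. Run Shortlist$(r)$. Among the nonempty listed sets with $\|M_T\|\ge\gamma w(T)/48$, return one that maximizes $s_\varepsilon(T)$.

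**Theorem 3.** *Fix a rational $\varepsilon\in(0,1/2)$. In every two-candidate election, Dead Heat runs in deterministic polynomial time and returns an affordable agenda $T$ with*

$$s_\varepsilon(T)\ge\min\{\mathrm{OPT},1/2\}-\varepsilon .$$

*Moreover, $\kappa(T)$ is at least a positive constant depending only on $\varepsilon$.*

*Proof.* The running time follows from Lemma 2. Any returned set has $\kappa(T)\ge\gamma/48$, because $w(T)\ge a(T)$.

We claim that some affordable agenda $S$ has

$$\kappa(S)>\gamma\qquad\text{and}\qquad s_\delta(S)\ge\min\{\mathrm{OPT},1/2\}-\delta.$$

If an optimal agenda has coherence greater than $\gamma$, take that agenda. Otherwise take the subset of it given by Theorem 2, which is affordable because prices are nonnegative.

By Lemma 2, some listed set $T$ has $\|M_T-M_S\|\le\delta^2\|M_S\|$ and $w(T)\le24a(S)$. Then

$$\|M_T\|\ge\|M_S\|/2>\gamma a(S)/2\ge\gamma w(T)/48,$$

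so $T$ is nonempty and is considered by the algorithm.

At most a $\delta^2$ fraction of the voters have $|M_T-M_S|>\delta\|M_S\|$. Every other voter counted in $s_\delta(S)$ has

$$M_T>-2\delta\|M_S\|\ge-\varepsilon\|M_T\|.$$

Hence $s_\varepsilon(T)\ge s_\delta(S)-\delta^2$, which proves the theorem. ∎

## 4 Log-Concave Electorates

The swing matters only to voters who are nearly indifferent:

$$s_0(T)\ge s_\varepsilon(T)-\Pr\big[|M_T|\le\varepsilon\|M_T\|\big]. \tag{5}$$

We now show that such voters are rare in a broad class of electorates.

A distribution $D$ on $\mathbb R^\ell$ is *log-concave* if it has a density with concave logarithm on some affine subspace. Examples include all Gaussians and all uniform distributions on convex bodies. We fix the candidates and draw the voters independently from $D$. As before, we exclude issues whose margin is almost surely zero. A subscript $D$ refers to the distribution rather than the sample. On real-valued samples, we measure the running time of Dead Heat in arithmetic operations and comparisons.

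We use two results of Carbery and Wright [7]. If $D$ is log-concave and $Q$ is a polynomial of degree at most $p$ with $\|Q\|_D>0$, then for all $t>0$ and $q\ge2$,

$$\Pr\nolimits_D\big[|Q|\le t\|Q\|_D\big]\le C_pt^{1/p},\qquad\mathbb E_D|Q|^q\le C_{p,q}\|Q\|_D^q. \tag{6}$$

The constants do not depend on $D$ or on the dimension.

### 4.1 Removing the Swing

**Theorem 4.** *Fix $\varepsilon>0$, an even $p$ and an integer $c\ge1$. There is a $\delta>0$ with the following property. If $\ell\le n^c$ and the voters of a two-candidate election are drawn from any log-concave distribution, then with probability $1-O(1/n)$, Dead Heat$(\delta)$ returns an agenda $T$ with*

$$s_0(T)\ge\min\{\mathrm{OPT},1/2\}-\varepsilon .$$

Here OPT is the optimum of the sampled election, and the algorithm is not told the distribution.

*Proof.* Choose a rational $\delta\in(0,1/2)$ with $3\delta+C_p(4\delta)^{1/p}\le\varepsilon$. Let $\gamma_0$ be the lower bound on $\kappa(T)$ from Theorem 3, and put $r=\lceil8/(\gamma_0^2\delta^4)\rceil$.

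Since $p$ is even, each $u_k=M_k/\|M_k\|_D$ is a polynomial of degree at most $p$ in the voter's position. Consider two events.

- For all $k,k'$, we have $|\langle u_k,u_{k'}\rangle-\langle u_k,u_{k'}\rangle_D|\le1/r$.
- Every average $z$ of $r$ of the $u_k$ with $\|z\|_D>0$ satisfies $\Pr[|z|\le4\delta\|z\|_D]\le C_p(4\delta)^{1/p}+\delta$.

By (6), the products $u_ku_{k'}$ have bounded moments of every fixed order. The $(4c+2)$-th central moment of their sample mean is therefore $O(n^{-2c-1})$. By Markov's inequality and a union bound over $\ell^2$ pairs, the first event fails with probability $O(1/n)$. By (6) and Hoeffding's inequality, the second fails with probability at most $\ell^re^{-2\delta^2n}$. Assume that both hold.

Let $T$ be the output, and let $y=M_T/\sum_{k\in T}\|M_k\|_D$. This is a convex combination of the $u_k$. The first event gives $1/2\le\|u_k\|^2\le2$, so $\|y\|\ge\gamma_0/2$. By Lemma 1, some average $z$ of $r$ of the $u_k$ has

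$$\|y-z\|\le\sqrt{2/r}\le\delta^2\|y\|.$$

The first event also gives

$$\|z\|_D^2\ge\|z\|^2-1/r\ge\big((1-\delta^2)^2-\delta^4/2\big)\|y\|^2\ge\|y\|^2/4 .$$

At most a $\delta^2$ fraction of the voters have $|y-z|>\delta\|y\|$. Any other voter with $|y|\le\delta\|y\|$ has $|z|\le2\delta\|y\|\le4\delta\|z\|_D$. By the second event,

$$\Pr\big[|M_T|\le\delta\|M_T\|\big]\le\delta^2+\delta+C_p(4\delta)^{1/p}.$$

The result follows from (5) and Theorem 3. ∎

### 4.2 Hardness for Gaussian Voters

Both the cap of $1/2$ and the restriction to two candidates are needed in Theorem 4. In the next theorem, algorithms access positions through their binary expansions.

**Theorem 5.** *Fix $\varepsilon\in(0,1/2)$, and let $p=2$, $n=\ell^2$ and all prices be zero. Suppose that voters are drawn from a possibly degenerate Gaussian distribution under which some agenda almost surely makes $c_1$ the unique nearest candidate. Unless NP = RP, no randomized polynomial-time algorithm finds, on all such instances and with probability at least $2/3$, an agenda that gives $c_1$*

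*(a) a share of at least $1/2+\varepsilon$ when there are two candidates; or*

*(b) a plurality share of at least $\varepsilon$ when there are three candidates.*

*Proof.* Take an instance of Exact 3-Cover with $d$ elements. Let $\alpha_1,\dots,\alpha_{\ell-1}\in\mathbb Z^d$ be the incidence vectors of its triples, and let $\alpha_\ell=(-1,\dots,-1)$. An agenda $S$ has $\alpha_S:=\sum_{k\in S}\alpha_k=0$ exactly when it consists of issue $\ell$ and an exact cover.

Put $\eta=\varepsilon/(2\ell)$. Each voter draws a standard Gaussian $g\in\mathbb R^d$ and takes position $\langle g,\alpha_k\rangle+\eta$ on issue $k$.

- For (a), place $c_1$ at $1/4$ and $c_2$ at $-1/4$ on every issue. Then $c_1$ is nearest, possibly with a tie, exactly when $\langle g,\alpha_S\rangle\ge-\eta|S|$.
- For (b), place $c_1$ at $\eta$ and her rivals at $0$ and $2\eta$ on every issue. The condition becomes $|\langle g,\alpha_S\rangle|\le\eta|S|/2$.

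If $\alpha_S=0$, every voter strictly prefers $c_1$. Otherwise $\langle g,\alpha_S\rangle$ is a centered Gaussian with variance at least 1, so its density is below $1/2$. The two conditions then hold with probability at most $1/2+\varepsilon/4$ and $\varepsilon/4$, respectively.

By Hoeffding's inequality and a union bound, except with probability $2^\ell e^{-\varepsilon^2n/2}=o(1)$, only agendas with $\alpha_S=0$ reach the stated shares. Polynomially many digits of the positions can be sampled in polynomial time with negligible statistical error. Running the algorithm and checking its output would thus place Exact 3-Cover in RP. ∎

### 4.3 The Best Single Issue

Log-concavity also gives a guarantee for the simplest heuristic of [15], which campaigns on one issue. We state it for shares of the whole population.

**Theorem 6.** *For two candidates, $p=2$ and log-concave $D$, every agenda $S$ contains an issue $k$ with*

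$$\Pr\nolimits_D[M_k>0]\ge\tfrac1e\Pr\nolimits_D[M_S\ge0].$$

*The constant $1/e$ is best possible.*

*Proof.* Assume that the right side is positive. Margins are affine functions of the voter's position, so conditioning on $M_S\ge0$ preserves log-concavity. After conditioning, $M_S$ has nonnegative mean, and hence so does $M_k$ for some $k\in S$. By Grünbaum's inequality, a log-concave random variable is at least its mean with probability at least $1/e$ (see [14]). Since $\Pr_D[M_k=0]=0$, the bound follows.

For tightness, let $D$ be uniform on $\{v\ge0:\sum_kv_k\le1\}$ and let $t=(1-\ell^{-1/2})/\ell$. Place the candidates at $t\pm1/4$ on every issue, so that $M_k=v_k-t$. A single issue wins a share $(1-t)^\ell\to1/e$, while the full agenda wins $1-(\ell t)^\ell\to1$. ∎

## 5 More Than Two Candidates

The proof of Theorem 3 applies to any real matrix without a zero column. With $m$ candidates, we can therefore index the rows by pairs $(j,i)$ of a voter and a rival, and set

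$$M_k(j,i)=|c_{ik}-v_{jk}|^p-|c_{1k}-v_{jk}|^p.$$

Fractions and norms now refer to these pairs, and we again exclude zero columns. The fraction of pairs won by $c_1$ is her Borda score divided by $n(m-1)$.

**Corollary 1.** *Theorem 3 holds for any number of candidates when vote share is replaced by normalized Borda score.*

For plurality we obtain a destructive result. Say that voter $j$ *defects* under $S$ if $M_S(j,i)\le0$ for some rival $i$, and *$\varepsilon$-defects* if $M_S(j,i)<\varepsilon\|M_S\|$ for some rival $i$. Let $\mathrm{OPT}'$ be the largest share of defectors under an affordable agenda.

**Corollary 2.** *For fixed $m$ and rational $\varepsilon\in(0,1/2)$, one can find in polynomial time an affordable agenda under which a share of at least $\min\{\mathrm{OPT}',1/2\}-\varepsilon$ of the voters $\varepsilon$-defect.*

*Proof.* Follow the proof of Theorem 3 with the matrix $-M$ and $\delta=\varepsilon/(4m)$, and return the listed agenda with the most $\varepsilon$-defectors. A given fraction of the pairs involves at least the same fraction of the voters. So some affordable agenda with coherence greater than $\gamma(\delta)$ has a share of at least $\min\{\mathrm{OPT}',1/2\}-\delta$ of $\delta$-defectors. Its listed approximation is inaccurate on at most a $\delta^2$ fraction of the pairs. These pairs involve at most an $m\delta^2$ fraction of the voters, and $\delta+m\delta^2\le\varepsilon$. ∎

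## 6 Conclusion

In two-candidate elections, once a small swing and a small loss of votes are allowed, issue selection is tractable up to half of the vote and NP-hard beyond it. In Euclidean log-concave electorates the swing is unnecessary. The threshold lies at one half because issues that cancel, which are the obstacle to an efficient search, always contain an agenda that roughly splits the electorate or does better.

Two questions remain. The first is whether the degree of the running time can be made polynomial in $1/\varepsilon$. The second is what happens when the swing is measured in the $L^q$ norm for $1<q<2$, between the hardness of Theorem 1(b) and the guarantee of Theorem 3.
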